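# Robustness as Scott Continuity on the Samuel Compactification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moggi, Farjudian, Duracz and Taha proved that a monotonic map between the lattices of closed subsets of two *compact* metric spaces is robust exactly when it is Scott continuous. First, we remove both compactness assumptions. For arbitrary metric spaces, a monotonic map is robust exactly when its canonical extension to the Samuel compactifications is Scott continuous. The best Scott continuous approximation of this extension yields the best robust approximation of the map, provided values are allowed to lie in the compactification.

Second, we show that the construction is optimal. We prove that the lattice used is unique, and determine when the original lattices suffice. A countably based lattice captures robustness on a family of inputs exactly when the family is separable in the Hausdorff distance.

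Finally, we consider compact hybrid systems with compact initial sets in a Banach space. When perturbations are unconstrained, the best robust and the best Scott continuous approximations of safe reachability coincide on these inputs, and are computable from above if the space is computable. When perturbations are confined to a computable compact system, computability can fail. This answers a question of Moggi et al.

## Introduction

An analysis takes a closed set of inputs, such as the initial states and possible moves of a system, and returns a closed set of outcomes, such as the reachable states. It is **robust** when a small enlargement of the input causes only a small enlargement of the output. Moggi, Farjudian, Duracz and Taha [MFDT18, Thm 5.7] proved that, for a monotonic analysis $A$ between compact metric spaces,

$$A \text{ is robust}\iff A\text{ is Scott continuous.}$$

Hence every such analysis has a best robust approximation, namely its best Scott continuous approximation $A^\Box$.

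Compactness already fails for the space in which hybrid systems on $\mathbb R^n$ are described. There, the best Scott continuous approximation of safe reachability declares every state reachable (Sec 6.1), and a best robust approximation need not exist (Sec 6.2).

### Contributions

The first contribution is a version of the theorem for **all metric spaces** (Thm 3.2). An analysis $A$ from $X$ to $Y$ has a canonical extension $\widehat A$ to the closed subsets of the Samuel compactifications $\widehat X$ and $\widehat Y$, and

$$A \text{ is robust}\iff \widehat A\text{ is Scott continuous.}$$

Moreover, $\widehat A^{\,\Box}$ gives the best robust approximation of $A$ with values in the closed subsets of $\widehat Y$. It also determines whether there is a best one with values in the closed subsets of $Y$. For compact spaces $\widehat A=A$, and the original theorem is recovered.

The second contribution is to show that this is **optimal**:

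- No other continuous lattice matches robust and Scott continuous two-valued analyses bijectively (Prop 3.4).
- On the original lattices the two notions coincide exactly when both spaces are compact or $X$ is finite (Thm 3.5).
- A countable base suffices for a family of inputs exactly when the family is separable in the Hausdorff distance (Thm 4.2).

The third contribution concerns **computability**. To obtain compactness, [MFDT18] confines perturbations to a fixed compact hybrid system, and asks whether the resulting reachability analysis is computable. In general it is not (Thm 5.6). Our main theorem makes this confinement unnecessary, and the unconstrained analysis is computable on compact inputs in every computable Banach space (Thm 5.5).

### Related Work

The definitions of robustness and safe reachability come from [MFDT18], whose results we cite by their numbers in the 2017 preprint. The other closest works are the following.

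- [MFT19] obtains best robust approximations when the codomain is compact, and notes that every analysis on a discrete space is robust. We obtain a necessary and sufficient condition on the spaces (Thm 3.5), and one on the individual analysis (Thm 3.2).
- [FM23] and [BF26] treat a non-compact space by mapping it to a compact metrizable one, which in [BF26] is the horofunction compactification. They obtain robust approximations of two-valued analyses. Sec 6.3 shows that no scheme of this kind yields the best one, even for safe reachability on $\mathbb R$.
- [Sam48, Smi52] introduce the compactification, and Lemma 2.2 is classical. Passing to closures in it is an idea from proximal hypertopologies [DNS88]. Total boundedness is a familiar countability criterion for hyperspaces [Bee93]. Prop 2.5 uses the standard extension of a map from a base [AJ94].
- [Col07] finds the optimal upper semicomputable approximation of reachability in discrete time, and [Col11] studies finite-time reachability for hybrid systems. Finite abstractions of perturbed flows in Euclidean spaces appear in [PBV96, Rat14]. Lemma 5.4 adapts that idea to arbitrary flow and jump relations in any Banach space.
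- [dBK19, XY21] compare the Scott and upper Vietoris topologies on compact sets. In Thm 5.5 we borrow their device of merging a sequence of compact sets into one.
- [AM98, Bou99] show that Zeno behaviors can encode highly undecidable problems. Thm 5.6 uses the same phenomenon.

### Summary

- Sec 1 fixes notation.
- Sec 2 associates a continuous lattice with every metric space.
- Sec 3 proves the main theorem, and shows that the change of lattice is needed.
- Sec 4 determines how small a base can be.
- Sec 5 applies the results to hybrid systems.
- Sec 6 compares the approximations on three examples.

The longer proofs of Sec 5 are in Appendix A.

## 1. Mathematical preliminaries

Throughout, $X$ and $Y$ are non-empty metric spaces. We use the following notation.

- $\mathsf C(Z)$ is the set of closed subsets of a topological space $Z$. The complete lattice $\mathbb C(Z)$ is this set ordered by **reverse inclusion**, so sups are intersections.
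- $\Sigma=\{\bot<\top\}$ is $\mathbb C(Z)$ for a one-point space $Z$.
- $\mathbf{Po}(L,L')$ is the set of monotonic maps, ordered pointwise. A map $g$ **approximates** $f$ when $g\le f$. The **best** approximation with a given property is the greatest one.
- $d(S,T)=\inf\{d(s,t)\mid s\in S,\ t\in T\}$, where $\inf\emptyset=\infty$.
- $S_\delta=\{x\mid d(x,S)\le\delta\}$ and $B(S,\delta)=\{x\mid d(x,S)<\delta\}$ for $\delta>0$. Note that $(S_\delta)_\eta\subseteq S_{\delta+\eta}$.
- $C\Subset D$ means that $C_\delta\subseteq D$ for some $\delta>0$, or equivalently that $d(C,X\setminus D)>0$.
- $d_H(C,D)=\inf\{\delta>0\mid C\subseteq D_\delta,\ D\subseteq C_\delta\}$ is the Hausdorff distance, which may be infinite.

We assume the notions of Scott continuity, way-below relation $\ll$, continuous lattice and base. We need three standard facts [AJ94, GHK+03].

- **(D1)** If $Z$ is compact Hausdorff, then $\mathbb C(Z)$ is a continuous lattice, in which $K'\ll K$ iff $K\subseteq\operatorname{int}K'$. The lattice $\mathbb C([0,1]^J)$ has a base of cardinality at most $\max(|J|,\aleph_0)$.
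- **(D2)** Let $L$ be a continuous lattice with base $\mathcal B$, and let $L'$ be a complete lattice. The best Scott continuous approximation of $f\in\mathbf{Po}(L,L')$ is $f^\Box(x)=\bigsqcup\{f(b)\mid b\in\mathcal B,\ b\ll x\}$ (see also [MFDT18, Thm 4.20]).
- **(D3)** Continuous lattices are sober in the Scott topology. Hence every isomorphism between the Scott topologies of two continuous lattices is the inverse image map of an order isomorphism.

**Definition 1.1.** An **analysis** from $X$ to $Y$ is a map $A\in\mathbf{Po}(\mathbb C(X),\mathbb C(Y))$. It is **robust** when
$$\forall C\in\mathsf C(X).\ \forall\epsilon>0.\ \exists\delta>0.\ A(C_\delta)\subseteq A(C)_\epsilon .$$

In [MFDT18] the closure of $B(S,\delta)$ is used in place of $S_\delta$. It lies between $S_{\delta/2}$ and $S_\delta$, so the notion of robustness is the same.

## 2. A Framework for Non-compact Spaces

**Definition 2.1.** For $\mathcal D\subseteq\mathsf C(X)$, define $\gamma_{\mathcal D}:X\to[0,1]^{\mathcal D}$ by
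$$\gamma_{\mathcal D}(x)=\big(\min(1,d(x,D))\big)_{D\in\mathcal D}.$$
For $S\subseteq X$, let $\widehat S$ be the closure of $\gamma_{\mathsf C(X)}(S)$. The compact Hausdorff space $\widehat X$ is the **Samuel compactification** of $X$.

**Lemma 2.2.** *For $S,T\subseteq X$, one has $\widehat S\cap\widehat T=\emptyset$ iff $d(S,T)>0$.*

*Proof.* If $d(S,T)>0$, the coordinate with index $\overline S$ vanishes on $\widehat S$ and is at least $\min(1,d(S,T))$ on $\widehat T$. Otherwise, choose $s_n\in S$ and $t_n\in T$ with $d(s_n,t_n)\to0$. The images of the $s_n$ have an accumulation point, by compactness. Every coordinate is 1-Lipschitz, so this is also an accumulation point of the images of the $t_n$. ∎

Taking singletons shows that $\gamma_{\mathsf C(X)}$ is a topological embedding, so we regard $X$ as a dense subspace of $\widehat X$. Then $\widehat C\cap X=C$ for closed $C\subseteq X$, and $\widehat C=C$ for compact $C$.

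**Lemma 2.3.** *The following hold for $C,D\in\mathsf C(X)$:*

1. *$\widehat C\subseteq\widehat D$ iff $C\subseteq D$.*
2. *$\widehat D\ll\widehat C$ in $\mathbb C(\widehat X)$ iff $C\Subset D$.*
3. *The sets $\widehat D$ form a base of $\mathbb C(\widehat X)$.*
4. *Let $(E^\delta)_{\delta>0}$ be closed subsets of $X$ that contain $C$ and increase with $\delta$. Then $\bigcap_\delta\widehat{E^\delta}=\widehat C$ iff $d_H(E^\delta,C)\to0$ as $\delta\to0$.*

*Proof.*

1. This follows from $\widehat D\cap X=D$.
2. Let $T=X\setminus D$. Since $\widehat X=\widehat D\cup\widehat T$, the open set $\widehat X\setminus\widehat T$ lies in $\widehat D$. Conversely, the open set $\operatorname{int}\widehat D$ misses $T$, and hence misses $\widehat T$. Thus $\operatorname{int}\widehat D=\widehat X\setminus\widehat T$. Now apply (D1) and Lemma 2.2.
3. Given $K'\ll K$, let $D=K'\cap X$. By density, $\operatorname{int}K'\subseteq\widehat D\subseteq K'$, so $K'\le\widehat D\ll K$. Therefore the sets $\widehat D\ll K$ are cofinal in the directed set $\{K'\mid K'\ll K\}$, whose sup is $K$.
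4. Items 2 and 3 give $\widehat C=\bigcap_\epsilon\widehat{C_\epsilon}$, which proves the "if" part. Conversely, let $\widehat C$ be the directed sup of the $\widehat{E^\delta}$. Since $\widehat{C_\epsilon}\ll\widehat C$, some $\widehat{E^\delta}$ lies in $\widehat{C_\epsilon}$, and so $E^\delta\subseteq C_\epsilon$. ∎

**Definition 2.4.** Let $L$ be a complete lattice and $f\in\mathbf{Po}(\mathbb C(X),L)$. For $C\in\mathsf C(X)$ and $K\in\mathsf C(\widehat X)$, define
$$f^\circ(C)=\bigsqcup_{\delta>0}f(C_\delta),\qquad \widetilde f(K)=\bigsqcup\{f(D)\mid K\subseteq\widehat D\}.$$
We call $f$ **outer continuous** when $f=f^\circ$. An **extension** of $f$ is a map $g\in\mathbf{Po}(\mathbb C(\widehat X),L)$ with $g(\widehat C)=f(C)$ for all $C$.

**Proposition 2.5.** *For $f\in\mathbf{Po}(\mathbb C(X),L)$ the following hold:*

1. *$\widetilde f$ is an extension of $f$. Every extension $g$ satisfies $g^\Box(K)=\bigsqcup\{f(D)\mid\widehat D\ll K\}$ and $g^\Box(\widehat C)=f^\circ(C)$.*
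2. *$f$ is outer continuous iff $\widetilde f$ is Scott continuous iff $f$ has a Scott continuous extension. Such an extension is unique.*
3. *$f^\circ$ is the best outer continuous approximation of $f$.*

*Proof.*

1. Use Lemma 2.3(1–3) and (D2).
2. Suppose $f=f^\circ$. If $K\subseteq\widehat D$, then $f(D)=\widetilde f^{\,\Box}(\widehat D)\le\widetilde f^{\,\Box}(K)$. Hence $\widetilde f\le\widetilde f^{\,\Box}$, and $\widetilde f$ is a Scott continuous extension. Conversely, let $g$ be a Scott continuous extension. Then $g=g^\Box$, so item 1 shows that $f=f^\circ$ and that $f$ determines $g$.
3. The map $f^\circ\le f$ has the Scott continuous extension $\widetilde f^{\,\Box}$, so it is outer continuous. If $f'\le f$ is outer continuous, then $f'=f'^\circ\le f^\circ$. ∎

## 3. Robustness

Outer continuity of an analysis is in general weaker than robustness. The difference disappears when the codomain is compactified too.

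**Definition 3.1.** A **generalized analysis** is a map $f\in\mathbf{Po}(\mathbb C(X),\mathbb C(\widehat Y))$. It is **robust** when, for every $C$, every open set containing $f(C)$ contains some $f(C_\delta)$.

We regard an analysis $A$ as the generalized analysis $A^+(C)=\widehat{A(C)}$. The **canonical extension** of $A$ is the map $\widehat A\in\mathbf{Po}(\mathbb C(\widehat X),\mathbb C(\widehat Y))$ given by
$$\widehat A(K)=\bigcap\{\widehat{A(D)}\mid D\in\mathsf C(X),\ K\subseteq\widehat D\}.$$

Since $\widehat Y$ is compact Hausdorff, a generalized analysis is robust iff it is outer continuous. Lemma 2.3(4), applied in $Y$ to the sets $A(C_\delta)\supseteq A(C)$, gives
$$A\text{ is robust}\iff A^+\text{ is outer continuous}.\tag{1}$$
So Def 3.1 agrees with Def 1.1 on analyses.

**Theorem 3.2 (Main theorem).** *Let $A$ be an analysis between arbitrary metric spaces $X$ and $Y$.*

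1. *$A$ is robust $\iff$ $\widehat A$ is Scott continuous. In this case $\widehat A$ is the only Scott continuous extension of $A^+$.*
2. *Among generalized analyses, $A$ has the best robust approximation*
$$A^R(C):=\widehat A^{\,\Box}(\widehat C)=\bigcap_{\delta>0}\widehat{A(C_\delta)}.$$
*Moreover, $A^R(C)=\bigcap\{\widehat{A'(C)}\mid A'\le A\text{ is a robust analysis}\}$.*
3. *The following are equivalent:*
   - *(a) $A$ has a best robust approximation among analyses;*
   - *(b) $A^R(C)=\widehat{A^\circ(C)}$ for every $C$;*
   - *(c) $d_H(A(C_\delta),A^\circ(C))\to0$ as $\delta\to0$, for every $C$.*

   *In this case the best robust approximation is $A^\circ$, and $\widehat{A^\circ}=\widehat A^{\,\Box}$.*

*Proof.* Note that $\widehat A=\widetilde{A^+}$.

1. Combine (1) with Prop 2.5(2).

2. The first claim is Prop 2.5(1,3) for $f=A^+$. Together with (1), it gives $A^R(C)\subseteq\widehat{A'(C)}$ for every robust analysis $A'\le A$.

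   For the reverse inclusion, given $D\in\mathsf C(X)$ and $E\in\mathsf C(Y)$, define the analysis
   $$[D,E](C)=\begin{cases}E&\text{if }C\Subset D,\\ Y&\text{otherwise.}\end{cases}$$
   If $C\Subset D$, then $C_\eta\Subset D$ for small $\eta$. If not, then $C_\eta\Subset D$ fails for every $\eta$. So $[D,E]$ takes the same value at $C$ and at $C_\eta$ for small $\eta$, and is robust. Finally, $[C_\delta,A(C_\delta)]$ approximates $A$ and has the value $A(C_\delta)$ at $C$.

3. Conditions (b) and (c) are equivalent by Lemma 2.3(4).

   If $A'$ is a best robust approximation among analyses, item 2 gives $A^R(C)=\widehat{A'(C)}$. Intersecting with $Y$ yields $A^\circ(C)=A'(C)$, so (b) holds.

   Conversely, (b) says that $(A^\circ)^+=A^R$. Then $A^\circ$ is robust by (1), and best by item 2. The map $\widehat A^{\,\Box}$ is a Scott continuous extension of $(A^\circ)^+$, so it equals $\widehat{A^\circ}$ by item 1. ∎

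**Remark 3.3.** The value $A^R(C)$ has a direct meaning for safety. Let $E\subseteq Y$ be a set of bad states. By compactness of $\widehat Y$ and Lemma 2.2,
$$A^R(C)\cap\widehat E=\emptyset\iff\exists\delta>0.\ d(A(C_\delta),E)>0 .$$
So $A^R(C)$ records which sets are avoided, with a positive margin, under some positive perturbation.

The two-valued analyses already force the choice of lattice.

**Proposition 3.4.** *Let $L$ be a continuous lattice and $e:\mathsf C(X)\to L$ any map. The following are equivalent:*

1. *$g\mapsto g\circ e$ is a bijection from the Scott continuous maps $L\to\Sigma$ onto the robust analyses $\mathbb C(X)\to\Sigma$.*
2. *There is an order isomorphism $\phi:L\to\mathbb C(\widehat X)$ with $\phi(e(C))=\widehat C$ for all $C$.*

*Proof.* For maps into $\Sigma$, robustness is outer continuity. So item 2 implies item 1 by Prop 2.5(2).

Conversely, identify a map into $\Sigma$ with the inverse image of $\top$. Inverse image along $e$ preserves unions. Being bijective, it is an order isomorphism from the Scott topology of $L$ to the poset of robust analyses. The same holds for inverse image along $C\mapsto\widehat C$. By (D3), there is an order isomorphism $\phi$ such that $\phi(e(C))\in U\iff\widehat C\in U$ for every Scott open $U$. Scott open sets separate points, so $\phi(e(C))=\widehat C$. ∎

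Next we determine when the original lattices suffice. Call $X$ **uniformly discrete** when the distances between distinct points have a positive lower bound.

**Theorem 3.5.** *For analyses from $X$ to $Y$ the following hold:*

1. *Every robust analysis is Scott continuous iff $X$ is compact.*
2. *The following are equivalent:*
   - *(a) every Scott continuous analysis is robust;*
   - *(b) every analysis has a best robust approximation among analyses;*
   - *(c) $Y$ is compact or $X$ is uniformly discrete.*

*Hence robustness and Scott continuity coincide iff both spaces are compact or $X$ is finite.*

*Proof.* A non-compact metric space contains a sequence of distinct points without accumulation points. Every set of terms of such a sequence is closed.

1. If $X$ is compact and $A$ is robust, then $A(C)=\widehat A(C)\cap Y$ is Scott continuous by Thm 3.2(1).

   Otherwise, take such a sequence $(x_n)$ in $X$. Let $A(\emptyset)=\emptyset$, and $A(C)=Y$ for $C\neq\emptyset$. This analysis is robust. It does not preserve the sup of the chain of sets $\{x_m\mid m\ge n\}$, whose intersection is empty.

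2. If $X$ is uniformly discrete, then $C_\delta=C$ for small $\delta$, so every analysis is robust. If $Y$ is compact, then $\widehat Y=Y$, and (b) is Thm 3.2(2). In this case (a) follows from (1), because $C=\bigcap_\delta C_\delta$.

   Now suppose (c) fails. We first find a closed set $C$ and points $x_n\notin C$ with $d(x_n,C)\to0$.
   - If $X$ has a non-isolated point $x$, take $C=\{x\}$.
   - Otherwise all subsets of $X$ are closed. Choose inductively $a_n\ne x_n$ with $d(a_n,x_n)<2^{-n}$, both different from all points chosen earlier. This is possible because the earlier points are finitely many and isolated. Take $C=\{a_n\mid n\in\mathbb N\}$.

   Let $(y_n)$ be distinct points of $Y$ without accumulation points, and put $A(D)=\{y_n\mid x_n\in D\}$. This analysis preserves intersections of non-empty families, so it is Scott continuous. We have $A(C)=A^\circ(C)=\emptyset$, while $A(C_\delta)\neq\emptyset$ for every $\delta$. So $A$ is not robust, and by Thm 3.2(3) it has no best robust approximation among analyses. ∎

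## 4. Countable Bases

Computability on a continuous lattice requires a countable base. For this reason [FM23, BF26] use compact metrizable spaces, in the following way.

**Definition 4.1.** Let $\gamma:X\to Z$ be a continuous map to a compact Hausdorff space. For a complete lattice $L$ and $f\in\mathbf{Po}(\mathbb C(X),L)$, define
$$f^\gamma(C)=(f\circ\gamma^{-1})^\Box\big(\overline{\gamma(C)}\big)=\bigsqcup\{f(\gamma^{-1}K)\mid K\ll\overline{\gamma(C)}\}.$$
We call $\gamma$ **exact** on $\mathcal F\subseteq\mathsf C(X)$ when $f^\gamma=f^\circ$ on $\mathcal F$, for all $L$ and $f$.

Taking $f=A^+$ shows that an exact $\gamma$ gives $A^R$ on $\mathcal F$, for all analyses $A$ at once.

**Theorem 4.2.** *For $\mathcal F\subseteq\mathsf C(X)$ and an infinite cardinal $\kappa$, the following are equivalent:*

1. *$\mathcal F$ has a $d_H$-dense subset of cardinality at most $\kappa$.*
2. *Some uniformly continuous $\gamma:X\to[0,1]^J$ with $|J|\le\kappa$ is exact on $\mathcal F$.*
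3. *There are a continuous lattice $L$ with a base of cardinality at most $\kappa$ and a map $e:\mathcal F\to L$ such that every robust analysis $\mathbb C(X)\to\Sigma$ agrees on $\mathcal F$ with $g\circ e$, for some Scott continuous $g:L\to\Sigma$.*

*Proof.*

- (1)⟹(2). Let $\mathcal D$ be the dense subset and $\gamma=\gamma_{\mathcal D}$, which is uniformly continuous. A neighborhood of a compact set is a uniform neighborhood. Hence $K\ll\overline{\gamma(C)}$ implies $C\Subset\gamma^{-1}K$, and so $f^\gamma\le f^\circ$.

  Given $C\in\mathcal F$ and $0<\delta<1/2$, choose $D\in\mathcal D$ with $d_H(C,D)<\delta$, and let $K=\{z\mid z_D\le2\delta\}$. We have $z_D\le\delta$ on $\overline{\gamma(C)}$, so $K\ll\overline{\gamma(C)}$. Also $\gamma^{-1}K=D_{2\delta}\subseteq C_{3\delta}$. Therefore $f(C_{3\delta})\le f^\gamma(C)$, which gives $f^\circ(C)\le f^\gamma(C)$.

- (2)⟹(3). Take $L=\mathbb C([0,1]^J)$ and $e(C)=\overline{\gamma(C)}$. For a robust $A$ take $g=(A\circ\gamma^{-1})^\Box$.

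- (3)⟹(1). Fix $C\in\mathcal F$ and $n\ge1$. The analysis $[C_{1/n},\top]$ from the proof of Thm 3.2 is robust and has the value $\top$ at $C$. Let $g$ represent it. By Scott continuity there is a base element $b(C,n)\le e(C)$ with $g(b(C,n))=\top$.

  Every $E\in\mathcal F$ with $b(C,n)\le e(E)$ has $g(e(E))=\top$, and hence $E\subseteq C_{1/n}$. So $b(C,n)=b(C',n)$ implies $d_H(C,C')\le1/n$. Choosing one $C$ for each pair $(n,b)$ that occurs gives a dense subset of cardinality at most $\kappa$. ∎

**Corollary 4.3.** *In Thm 4.2(3), a countable base suffices for the compact subsets of a separable $X$. It suffices for all closed subsets iff $X$ is totally bounded; otherwise at least $2^{\aleph_0}$ base elements are needed.*

*Proof.* The finite subsets of a countable dense set approximate every totally bounded set in $d_H$. If $X$ is not totally bounded, it has an infinite $\epsilon$-separated subset for some $\epsilon>0$. The subsets of that set are closed, and pairwise at Hausdorff distance at least $\epsilon$. ∎

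## 5. Reachability and Computability

We recall the reachability maps of [MFDT18], treating the system and its initial set as a single input. Let $\mathbb S$ be a real Banach space, and give $\mathbb S^2$ the maximum norm. Let $X_{\mathbb S}$ be the disjoint sum $\mathbb S^2+\mathbb S^2+\mathbb S$, where distances within a summand are truncated at 1 and points in different summands have distance 1.

**Definition 5.1.** A **problem** is a closed subset $P=(F,G,I)$ of $X_{\mathbb S}$. It consists of a flow relation $F$, a jump relation $G$ and an initial set $I$. There is a **transition** $s\to_Ps'$ in two cases:

- (jump) $(s,s')\in G$;
- (flow) for some $\tau>0$ there is a continuous path $f:[0,\tau]\to\mathbb S$ from $s$ to $s'$, which is continuously differentiable on $(0,\tau)$ and satisfies $(f(t),\dot f(t))\in F$ there.

$\mathsf{Rf}(P)$ is the least set that contains $I$ and is closed under transitions. **Safe reachability** $\mathsf{Rs}(P)$ is the least topologically closed set with these properties. We also define
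$$\mathsf{Rr}(P)=\mathsf{Rs}^\circ(P)=\bigcap_{\delta>0}\mathsf{Rs}(P_\delta),\qquad N(P)=I\cup\pi_1F\cup\pi_1G\cup\pi_2G .$$

Both $\mathsf{Rs}$ and $\overline{\mathsf{Rf}}:P\mapsto\overline{\mathsf{Rf}(P)}$ are analyses from $X_{\mathbb S}$ to $\mathbb S$. We only use perturbations with $\delta<1$, for which $P_\delta=(F_\delta,G_\delta,I_\delta)$.

**Lemma 5.2.** *For every problem $P$ and $0<\delta<1$,*
$$\overline{\mathsf{Rf}(P)}\subseteq\mathsf{Rs}(P)\subseteq\mathsf{Rr}(P)\subseteq\overline{\mathsf{Rf}(P_\delta)}.$$

*Proof.* The first two inclusions are immediate. Let $s\in\overline{\mathsf{Rf}(P_\delta)}$ and $s\to_Ps'$. Choose $u_n\to0$ with $|u_n|\le\delta$ and $s+u_n\in\mathsf{Rf}(P_\delta)$. Translating the jump or flow by $u_n$ gives $s+u_n\to_{P_\delta}s'+u_n$, so $s'\in\overline{\mathsf{Rf}(P_\delta)}$. This proves $\mathsf{Rs}(P)\subseteq\overline{\mathsf{Rf}(P_\delta)}$. Applying it to $P_{\delta/2}$ and $\delta/2$ gives the last inclusion. ∎

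Computability is meant in the usual sense of approximation from above.

**Definition 5.3.** $\mathbb S$ is **computable** when it comes with a sequence of vectors whose rational linear combinations, the *rational points*, are dense and have uniformly computable norms.

A **cover** of a compact subset $K$ of $\mathbb S$ or $X_{\mathbb S}$ is a pair $(W,\epsilon)$ with $K\subseteq B(W,\epsilon)$, where $W$ is a finite set of rational points and $\epsilon\in(0,1)$ is rational. A map from compact problems to compact sets is **computable** when a Turing machine turns every enumeration of the covers of the input into an enumeration of the covers of the output.

In infinite dimension $P_\delta$ is not compact, unless it is empty. The next lemma nevertheless reduces its behavior to a finite graph.

**Lemma 5.4.** *Let $Q=(F,G,I)$ be a finite problem. Let $M\ge1$ satisfy $|v|\le M$ for all $(a,v)\in F$, and let $0<h<1/(10M)$. There are a finite set $\Gamma\subseteq N(Q)$ and a compact problem $Q'\subseteq Q_{10Mh}$ such that*
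$$\mathsf{Rf}(Q_{h^2})\subseteq\Gamma_{3Mh}\qquad\text{and}\qquad\Gamma\subseteq\mathsf{Rf}(Q').$$
*If $\mathbb S$ is computable and $Q,M,h$ are rational, such a $\Gamma$ can be computed from them.*

*Proof.* See Appendix A. ∎

Let $\mathbb K$ be the poset of compact problems under reverse inclusion. Its directed sups are intersections.

**Theorem 5.5.** *In every real Banach space $\mathbb S$ the following hold:*

1. *$\mathsf{Rs}^R=\overline{\mathsf{Rf}}^{\,R}$ on all problems.*
2. *If $P$ is compact, then $\mathsf{Rs}^R(P)=\mathsf{Rr}(P)$, this set is compact, and $d_H(\mathsf{Rs}(P_\delta),\mathsf{Rr}(P))\to0$ as $\delta\to0$.*
3. *Among maps $\mathbb K\to\mathbb C(\mathbb S)$, $\mathsf{Rr}$ is the best Scott continuous approximation of $\mathsf{Rs}$.*
4. *If $\mathbb S$ is computable, then $\mathsf{Rr}$ is computable on $\mathbb K$, and it is the best computable approximation of $\mathsf{Rs}$ there.*

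*Proof.* See Appendix A. ∎

In [MFDT18] one instead fixes a compact system $(F_0,G_0)$ with support $S_0$, and restricts $\mathsf{Rs}$ to a map $\mathsf{Rs}_0:\mathbb C(P_0)\to\mathbb C(S_0)$, where $P_0=(F_0,G_0,S_0)$. By (D1) and (D2),
$$\mathsf{Rs}_0^\Box(P)=\bigcap_{\delta>0}\mathsf{Rs}(P_\delta\cap P_0).\tag{2}$$
This equals $\mathsf{Rr}(P)$ when some $P_\delta$ lies in $P_0$. The concluding section of their 2017 preprint asks whether $\mathsf{Rs}_0^\Box$ is computable. The answer is negative, even for a computable system on $\mathbb R$ without flows.

**Theorem 5.6.** *There is a compact $G_0\subseteq[0,1]^2$, containing the diagonal, with the following properties:*

1. *Finite rational sets within Hausdorff distance $2^{-n}$ of $G_0$ can be computed from $n$.*
2. *For $P_0=(\emptyset,G_0,[0,1])$, the set of rational pairs $(a,b)\in[0,1]^2$ with $b\in\mathsf{Rs}_0^\Box(\emptyset,G_0,\{a\})$ is $\Pi^1_1$-hard.*

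*In particular, $\mathsf{Rs}_0^\Box$ is not computable.*

*Proof.* See Appendix A. ∎

## 6. Examples

### 6.1 Escape

Let $\mathbb S\neq\{0\}$ and $E_n=\{s\mid |s|\ge n\}$. The problems $(\emptyset,E_n\times\mathbb S,E_n)$ form a chain with empty intersection, and each of them reaches all of $\mathbb S$. So every Scott continuous approximation of $\mathsf{Rs}$ on $\mathbb C(X_{\mathbb S})$ maps the empty problem to $\mathbb S$. By monotonicity it is constantly $\mathbb S$.

### 6.2 Drift

On $\mathbb R^2$ with the maximum norm, consider a clock $t$ and a constant $y$:
$$F=\mathbb R^2\times\{(1,0)\},\qquad G=\emptyset,\qquad I=\{(0,0)\}.$$
The velocities allowed by $F_\delta$ generate the cone $|y|\le\frac{\delta}{1-\delta}t$. Adding this cone to $I_\delta$ gives
$$\mathsf{Rs}(P_\delta)=\Big\{(t,y)\ \Big|\ t\ge-\delta,\ |y|\le\tfrac{\delta}{1-\delta}(1+t)\Big\}.$$
All these sets are at infinite Hausdorff distance from $\mathsf{Rr}(P)=[0,\infty)\times\{0\}$. By Thm 3.2(3), $\mathsf{Rs}$ has no best robust approximation among analyses.

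The bad set $E=\{y\ge1\}$ is at distance 1 from $\mathsf{Rr}(P)$, yet every $P_\delta$ reaches it. By Remark 3.3, the generalized analysis detects this: $\mathsf{Rs}^R(P)$ meets $\widehat E$. It also misses $\widehat{E'}$ for $E'=\{y\ge1+|t|\}$, a set that $P_{1/4}$ avoids with a positive margin.

### 6.3 Traps

Let $\mathbb S=\mathbb R$, and consider the two-valued analysis $A(P)=\mathsf{Rs}(P)\cap\{0\}$. For each subset $U$ of $\mathbb N_+=\{1,2,\dots\}$, let
$$P^U=(\emptyset,\ U\times\{0\},\ \mathbb N_+\setminus U).$$
For $\delta<1/2$, no initial state of $(P^U)_\delta$ has a transition. So $A^R(P^U)=\emptyset$ for all $U$. On the other hand, $P^U\cup P^V$ reaches $0$ whenever $U\ne V$.

Let $\gamma:X_{\mathbb R}\to Z$ be any continuous map to a compact metrizable space, and fix a countable base of $\mathbb C(Z)$. If $A^\gamma(P^U)=\emptyset$, then by (D2) some base element $K$ satisfies $P^U\subseteq\gamma^{-1}K$ and $A(\gamma^{-1}K)=\emptyset$. One $K$ cannot serve two different sets $U$. Thus $A^\gamma$ certifies the safety of at most countably many of these $2^{\aleph_0}$ problems, whereas $A^R$ certifies all of them.

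## Conclusions and Future Work

The equivalence of robustness and Scott continuity holds for all metric spaces, once closed sets are replaced by their closures in the Samuel compactification. The change of lattice has two costs, and neither can be avoided. Best approximations may contain points outside the original space (Thm 3.5), and a countable base exists only for totally bounded spaces (Cor 4.3). For safe reachability on compact problems in a computable Banach space, the best robust approximation stays in the state space and is computable.

We have made no computability claim for non-compact problems. By Thm 4.2, effectively presented families that are separable in $d_H$ are the natural candidates. It also remains open which constraints $P_0$ make the analysis (2) computable.

## Appendix A. Proofs

**Proof of Lemma 5.4.** Put $N=N(Q)$, $r=Mh$ and $\eta=h^2$, so that $\eta\le h\le r$.

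*The graph.* Fix a relation "$a$ is near $x$" on $N$ that holds whenever $|a-x|\le4r$, and only if $|a-x|\le5r$. Let $V(x)$ be the convex hull of $\{v\mid(a,v)\in F,\ a\text{ is near }x\}$. Define edges on $N$ as follows.

- There is a *jump edge* from $x$ to $y$ when $(a,y)\in G$ for some $a$ near $x$.
- There is a *flow edge* from $x$ to $y$ whenever $d\big(\frac{y-x}h,V(x)\big)\le3h$, and only if this distance is at most $4h$.

Cases between the two thresholds may be settled arbitrarily. Let $\Gamma$ be the set of nodes reachable from $I$.

In the computable case, norms of rational points are computable. So are distances to their non-empty finite convex hulls, being minima of computable Lipschitz functions on a simplex. The gaps between the thresholds therefore allow such a graph, and $\Gamma$, to be computed.

*First inclusion.* Call a state *anchored* when it lies in $\Gamma_\eta$. Every state of $I_\eta$ is anchored. Let $f:[0,\tau]\to\mathbb S$ be a concatenation of finitely many flows of $Q_\eta$, possibly none, and suppose $|f(0)-x|\le\eta$ with $x\in\Gamma$. The speed of $f$ is at most $M+\eta\le2M$, so
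$$|f(t)-x|\le\eta+2r\le3r\qquad\text{for }t\le\min(h,\tau).$$

Suppose $\tau\ge h$. For all but finitely many $t\in[0,h]$ there is $(a,v)\in F$ with $|f(t)-a|\le\eta$ and $|\dot f(t)-v|\le\eta$. Then $|a-x|\le4r$, so $\dot f(t)$ lies in the closed convex set $V(x)_\eta$. By the mean value theorem, $(f(h)-f(0))/h$ lies in this set too. By continuity, $|f(h)-y|\le\eta$ for some $y\in N$. Hence
$$d\Big(\frac{y-x}h,V(x)\Big)\le\eta+\frac{2\eta}h\le3h .$$
So $y\in\Gamma$, and $f(h)$ is anchored. Repeating this step until less than $h$ time remains shows that, for any $\tau$, $|f(\tau)-x'|\le3r$ for some $x'\in\Gamma$.

Suppose a jump $(f(\tau),s')\in G_\eta$ follows. There is $(a,y)\in G$ with $|f(\tau)-a|\le\eta$ and $|s'-y|\le\eta$. Then $|a-x'|\le4r$, so $y\in\Gamma$ and $s'$ is anchored.

Every finite sequence of transitions consists of possibly empty blocks of flows, separated by jumps. Induction on the number of jumps gives $\mathsf{Rf}(Q_\eta)\subseteq\Gamma_{3r}$.

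*Second inclusion.* Let $Q'$ have the initial set $I$, and the jump edges as its jumps. These lie in $G_{5r}$. For each flow edge from $x$ to $y$, write
$$\frac{y-x}h=u+\sum_i\lambda_iv_i,\qquad |u|\le4h,\quad\lambda_i>0,\quad\sum_i\lambda_i=1,$$
where $(a_i,v_i)\in F$ and $|a_i-x|\le5r$. Starting from $x$, move with velocity $v_i+u$ for time $\lambda_ih$, for each $i$ in turn. This polygonal path ends at $y$. Its speed is at most $M+4h\le5M$, so it stays within $5r$ of $x$, and within $10r$ of each $a_i$.

Thus the product of the $i$-th segment with $\{v_i+u\}$ is a compact subset of $F_{10r}$. Let the flow relation of $Q'$ be the union of these finitely many sets, over all flow edges. Then $Q'\subseteq Q_{10r}$ is compact, and its transitions realize every edge. So $\Gamma\subseteq\mathsf{Rf}(Q')$. ∎

**Proof of Thm 5.5.**

1. By Lemma 5.2, $\overline{\mathsf{Rf}(P_\delta)}\subseteq\mathsf{Rs}(P_\delta)\subseteq\overline{\mathsf{Rf}(P_{2\delta})}$ for $\delta<1/2$. Apply the formula of Thm 3.2(2).

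2. The set $N=N(P)$ is compact. The closed set $N_\delta$ contains $I_\delta$ and the target of every transition of $P_\delta$, so it contains $\mathsf{Rs}(P_\delta)$. Hence
$$\mathsf{Rs}^R(P)\subseteq\bigcap_\delta\widehat{N_\delta}=\widehat N=N\subseteq\mathbb S .$$
Therefore $\mathsf{Rs}^R(P)=\mathsf{Rs}^R(P)\cap\mathbb S=\mathsf{Rr}(P)$. This set is compact, so it equals $\widehat{\mathsf{Rr}(P)}$. Convergence follows from Lemma 2.3(4).

3. For compact $P$ we have $\widehat P=P$. By item 2, $\mathsf{Rr}$ is then the restriction of $\widehat{\mathsf{Rs}}^{\,\Box}$ to $\mathbb K$, so it preserves directed intersections.

   Let $A:\mathbb K\to\mathbb C(\mathbb S)$ be any Scott continuous approximation of $\mathsf{Rs}$. Fix $P\in\mathbb K$, a bound $M\ge1$ on the norms of its velocities, and positive numbers $h_n\to0$ below $1/(10M)$. Choose finite problems $Q^n\subseteq P$ with $P\subseteq(Q^n)_{h_n^2/2}$. Lemmas 5.2 and 5.4 give compact problems $Q'^{\,n}\subseteq P_{10Mh_n}$ with
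   $$\mathsf{Rr}(P)\subseteq\overline{\mathsf{Rf}\big((Q^n)_{h_n^2}\big)}\subseteq\mathsf{Rf}(Q'^{\,n})_{3Mh_n}.$$

   Let $P^n=P\cup\bigcup_{m\ge n}Q'^{\,m}$. Every neighborhood of $P$ contains all but finitely many $Q'^{\,m}$. So the $P^n$ are compact, and they form a chain with intersection $P$. For all $m\ge n$ we have $\mathsf{Rr}(P)\subseteq\mathsf{Rf}(P^n)_{3Mh_m}$, and therefore
   $$\mathsf{Rr}(P)\subseteq\overline{\mathsf{Rf}(P^n)}\subseteq A(P^n).$$
   Scott continuity gives $\mathsf{Rr}(P)\subseteq\bigcap_nA(P^n)=A(P)$.

4. For each cover $(Q,\delta)$ of $P$, compute an integer $M$ with $m+1\le M\le m+3$. Here $m$ is the largest norm of a velocity in $Q$, or $0$ if there is none. For each rational $h>0$ with $2\delta\le h^2$ and $10Mh<1$, compute $\Gamma$ by Lemma 5.4. By dovetailing, output every pair $(W,\epsilon)$ that passes the semidecidable test
   $$d(x,W)+3Mh<\epsilon\quad\text{for all }x\in\Gamma .$$

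   *Every output covers $\mathsf{Rr}(P)$.* Since $P_\delta\subseteq Q_{h^2}$, Lemmas 5.2 and 5.4 give $\mathsf{Rr}(P)\subseteq\Gamma_{3Mh}\subseteq B(W,\epsilon)$.

   *Every cover is output.* Let $(W,\epsilon)$ cover $\mathsf{Rr}(P)$. By item 2 there are $\beta\in(0,1)$ and $\epsilon'\in(0,\epsilon)$ with $\mathsf{Rs}(P_\beta)\subseteq W_{\epsilon'}$. For every small rational $h$, the problem $P$ has a cover $(Q,h^2/2)$ with $Q\subseteq P_{h^2/2}$. The corresponding $M$ is bounded independently of $h$. So we can take $h$ with $h^2/2+10Mh\le\beta$ and $\epsilon'+3Mh<\epsilon$. Then $\Gamma\subseteq\mathsf{Rf}(Q')\subseteq\mathsf{Rs}(P_\beta)\subseteq W_{\epsilon'}$, and the test succeeds.

   *Optimality.* Let $A$ be computable on $\mathbb K$. Each cover of $A(P)$ is output after reading finitely many covers of $P$. It therefore covers $A(P')$ for every compact $P'$ that shares those covers. This includes every compact $P'\subseteq P$, and some member of every directed family with intersection $P$. A compact set is the intersection of the sets $B(W,\epsilon)$ over its covers, so $A$ is monotonic and Scott continuous. Now apply item 3. ∎

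**Proof of Thm 5.6.** There is a uniformly decidable sequence of trees $T_k\subseteq\mathbb N^*$ such that the set of $k$ for which $T_k$ has no infinite branch is $\Pi^1_1$-complete [Rog67, Ch. 16]. Let $T$ be the decidable tree consisting of the empty sequence, all $\langle k\rangle$, and all $\langle k,1\rangle\rho$ with $\rho\in T_k$.

*The system.* For $\sigma=\langle n_1,\dots,n_j\rangle$, let $w$ be the binary word $1^{n_1}0\cdots1^{n_j}0$. Put $a_\sigma=0.w$ in binary, and $b_\sigma=a_\sigma+2^{-|w|}$. Then
$$a_{\sigma0}=a_\sigma,\qquad b_{\sigma n}=a_{\sigma(n+1)}<b_\sigma,\qquad\lim_n a_{\sigma n}=b_\sigma .$$
So the intervals $[a_{\sigma n},b_{\sigma n})$ partition $[a_\sigma,b_\sigma)$. Define
$$G_0=\{(x,x)\mid x\in[0,1]\}\cup\{(a_\sigma,b_\sigma)\mid\sigma\notin T\}.$$
The finitely many $\sigma$ with $|w|\le n$ can be listed, and all other pairs lie within $2^{-n}$ of the diagonal. Hence $G_0$ is compact and satisfies item 1.

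For item 2, we show that
$$b_{\langle k\rangle}\in\mathsf{Rs}_0^\Box(\emptyset,G_0,\{a_{\langle k\rangle}\})\iff T_k\text{ has no infinite branch.}$$

- Suppose $T_k$ has no infinite branch, and let $S=\mathsf{Rs}(\emptyset,G_0,\{a_{\langle k\rangle}\})$. Call $\sigma$ *blocked* when $a_\sigma\in S$ and $b_\sigma\notin S$. A blocked $\sigma$ lies in $T$, since otherwise $(a_\sigma,b_\sigma)$ is a jump. It also has a blocked child. Otherwise all $a_{\sigma n}$ would lie in the closed set $S$, by induction on $n$, and so would their limit $b_\sigma$.

  If $\langle k\rangle$ were blocked, this would produce an infinite branch of $T_k$. Hence $b_{\langle k\rangle}\in S\subseteq\mathsf{Rs}_0^\Box(\emptyset,G_0,\{a_{\langle k\rangle}\})$.

- Suppose $T_k$ has an infinite branch. Then $T$ has an infinite branch $\alpha$ starting with $\langle k,1\rangle$. The intervals $[a_\sigma,b_\sigma]$, for $\sigma$ a prefix of $\alpha$, shrink to a point $p$. Their right endpoints strictly decrease, so $p\in[a_\sigma,b_\sigma)$ for these $\sigma$. By the partition property, this holds for no other $\sigma$. All prefixes of $\alpha$ lie in $T$, so no jump leaves $[0,p]$.

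  Since $a_{\langle k\rangle}<a_{\langle k,1\rangle}\le p<b_{\langle k\rangle}$, the set $[0,p]$ contains a neighborhood of $a_{\langle k\rangle}$ in $[0,1]$ and omits $b_{\langle k\rangle}$. By (2), $b_{\langle k\rangle}\notin\mathsf{Rs}_0^\Box(\emptyset,G_0,\{a_{\langle k\rangle}\})$.

Finally, by item 1 the covers of $(\emptyset,G_0,\{a\})$ can be enumerated uniformly in the rational $a$. If $\mathsf{Rs}_0^\Box$ were computable, we could semidecide $b\notin\mathsf{Rs}_0^\Box(\emptyset,G_0,\{a\})$ by waiting for an output $(W,\epsilon)$ with $d(b,W)\ge\epsilon$. This is impossible, because a $\Pi^1_1$-hard set does not have a recursively enumerable complement. ∎
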